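# Learning All Context-Free Grammars from Two Rounds of Positive Data and Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanazawa (2023) gave polynomial-time learners for subclasses of the context-free grammars, with convergence forced by four successive sets of positive examples. We give a single learner for all context-free grammars for which two sets of polynomial cardinality suffice. Unless the polynomial hierarchy collapses, one set cannot suffice, even for the finite languages in the smallest of Kanazawa's classes.

**Keywords:** Grammatical inference · Membership queries · Context-free grammars · Characteristic samples

## 1 Introduction

We ask how many well-chosen examples a polynomial-time learner needs to identify a context-free language. Fix an alphabet $\Sigma$ and a nonempty target $L_*=L(G_*)$. A deterministic learner reads an enumeration $t_1,t_2,\dots$ of $L_*$ and may query membership in $L_*$. At stage $i$ it outputs a context-free grammar $G_i$. Write $T_i=\{t_1,\dots,t_i\}$ and $\|T\|=\sum_{t\in T}(|t|+1)$. Kanazawa [13] considers the following properties.

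- **(a)** The learner is set-driven: for fixed $L_*$, the grammar $G_i$ depends only on $T_i$.
- **(b)** It is consistent: $T_i\subseteq L(G_i)$.
- **(c)** It computes $G_i$ in time polynomial in $\|T_i\|$.
- **(d†)** Some $D\subseteq L_*$ of cardinality polynomial in $|G_*|$ ensures $L(G_i)=L_*$ whenever $D\subseteq T_i$.

The main theorem of [13] (Theorem 8), which builds on [25,14,15], concerns grammars with the *$\Gamma$-closure property*. Not every context-free language has such a grammar. The learner takes three parameters $k,r,s$ and satisfies (c), with a degree that depends on the parameters. It gives up (a), (b) and (d†). Its substitute for (d†), called (d†′), has four rounds: a teacher names four sets in turn, each depending on the data presented so far. We replace this by two rounds.

- **(d₂)** There is a set $D\subseteq L_*$, of cardinality polynomial in $|G_*|$, with the following property. For every $(t_1,\dots,t_i)$ with $D\subseteq T_i$, there is a set $D'\subseteq L_*$, of cardinality polynomial in $\|T_i\|$, such that on every continuation the output is correct and constant from the first stage $l\ge i$ with $D'\subseteq T_l$.

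Our main result, Theorem 4, is that one learner without parameters satisfies (b), (c) and (d₂) for **all** context-free languages. Theorem 7 shows that the two remaining properties are out of reach. Unless the polynomial hierarchy collapses, (c) is incompatible with (d†), and also with (a) combined with either (d₂) or (d†′).

Property (c) alone can be obtained by postponing an exhaustive search [20]. For an infinite language, one enormous example can pay for that search, so even a cardinality bound may say little. Our bounds also cover finite languages, where no such example need exist. Moreover, correctness up to a given length is forced by two sets of polynomial *total length*.

The general learner is not distributional: its first set $D$ carries an encoding of the grammar. Encoding a hypothesis in examples is an old idea. Goldman and Mathias [7] counter it by letting an adversary add examples, as (d†) and (d₂) also do. The difficulty is thus to decode from an arbitrary superset of $D$, with no control over which strings $L_*$ makes available.¹

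We begin with Kanazawa's classes, where two rounds can be achieved without any encoding.

¹ Polynomial characteristic samples are known for restricted classes; see [17] for recent work. De la Higuera [12] rules out samples of polynomial total length for general context-free grammars, using languages that differ only on very long strings. All strings in our lower bound are short.

## 2 Grammars with the Γ-Closure Property

Let $\mathrm{Sub}(T)$ be the set of substrings of members of $T$, and let $\mathrm{Con}(T)=\{(u,v)\mid uxv\in T\text{ for some }x\}$. A *quotient* of $L$ is a set $u\backslash L/v=\{x\mid uxv\in L\}$.

In [13], a nonterminal is an expression $A$ built from atoms $(u,v)^\triangleleft$, denoting $u\backslash L_*/v$, by at most $k$ Boolean or regular operations from a set $\Gamma$. A syntactic restriction ensures that its denotation $[\![A]\!]$ lies in $\mathrm{Sub}(L_*)$. Membership in $[\![A]\!]$ is decidable in polynomial time with the oracle. Productions have the form $A\to w_0B_1\cdots B_nw_n$, with $n\le r$ and $|w_j|\le s$. A production is *valid* if
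$$[\![A]\!]\supseteq w_0[\![B_1]\!]\cdots[\![B_n]\!]w_n .$$
The target is generated from $(\varepsilon,\varepsilon)^\triangleleft$ by valid productions, with atoms from $\mathrm{Con}(L_*)$.

For $j\le i$, let $G_{i,j}$ have as nonterminals all expressions with atoms from $\mathrm{Con}(T_j)$. Its productions are those satisfying the inclusion when each $[\![B_h]\!]$ is intersected with $\mathrm{Sub}(T_i)$. Ignoring repeated examples, let the learner output $G_{i,j}$ for the least $j$ with $T_i\subseteq L(G_{i,j})$. The value $j=i$ always qualifies, through the valid productions $(u,\varepsilon)^\triangleleft\to a\,(ua,\varepsilon)^\triangleleft$ and $(t,\varepsilon)^\triangleleft\to\varepsilon$ for $t\in T_i$.

Let $D$ contain one example exhibiting each atom of the target, and suppose $D\subseteq T_i$. For each invalid production over the nonterminals of $G_{i,i}$, put into $D'$ at most $r$ examples containing substrings that witness its invalidity. Once these have appeared, each $G_{l,j}$ with $j\le i$ has exactly the valid productions. It then generates a subset of $L_*$, and all of $L_*$ if $j=i$. For each $j$ where the subset is proper, add a missing string to $D'$. This fixes the learner's choice.

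**Proposition 1.** *For fixed $\Gamma$ and positive $k,r,s$, this learner satisfies (b), (c) and (d₂) on the class just described.*

## 3 Context-Free Languages

We keep the rule that older candidates have priority. Two things must now be done without the $\Gamma$-closure property: refuting a wrong grammar with positive examples, and making a correct grammar a candidate.

Grammars in this section are in Chomsky normal form. The production $S\to\varepsilon$ is allowed, and $S$ occurs on no right-hand side. Conversion to this form takes polynomial time. We assume that $G_*$ has no useless nonterminals.

### 3.1 Tests

Say that $T$ *supports* a grammar $H$ if each nonterminal $A$ has a pair $(u_A,v_A)\in\mathrm{Con}(T)$ with $S\Rightarrow_H^*u_AAv_A$. Parsing finds such pairs in polynomial time when they exist. We take $(u_S,v_S)=(\varepsilon,\varepsilon)$. A *candidate* is a grammar together with a fixed choice of these pairs.

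A candidate $H$ *passes* on a finite nonempty $T\subseteq L_*$ if the following hold.

1. $T\subseteq L(H)$.
2. $u_Axv_A\in L_*$ whenever $x\in\Sigma\cup\mathrm{Sub}(T)\,\mathrm{Sub}(T)$ and $A\Rightarrow_H^*x$.
3. The length-lexicographically first $|T|+1$ strings of $L(H)\cap\Sigma^{\le\|T\|}$ (all of them, if there are fewer) belong to $L_*$.

These tests take polynomial time. For the third, parsing with wildcards decides whether $H$ generates a string with a given length and prefix, so depth-first search lists the strings with polynomial delay. Every candidate with $T\subseteq L(H)\subseteq L_*$ passes.

Suppose that $L(H)$ and $L_*$ differ on $w$. If $w\in L_*$, the example $w$ makes test 1 fail. Otherwise take a derivation tree of $w$ in $H$. Call a node with label $A$ and yield $x$ *bad* if $u_Axv_A\notin L_*$. The root is bad, so some bad node has no bad child.²

If this node uses $A\to a$ or $S\to\varepsilon$, test 2 fails on every $T$. If it uses $A\to BC$ and its children have yields $x_1,x_2$, then $u_Bx_1v_B$ and $u_Cx_2v_C$ belong to $L_*$. Test 2 fails once both are in $T$. We have proved the following.

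**Lemma 2.** *If a candidate $H$ differs from $L_*$ on $w$, there are at most two strings of $L_*$, of length at most $|w|+\max_A|u_Av_A|$, such that $H$ fails on every $T$ containing them.*

² This search for a faulty node is the familiar one used by Angluin [1].

### 3.2 Candidates

We want to convey a bit string $g$ of length $m\ge2$ by a small subset of an arbitrary set $U\subseteq\Sigma^*$. We first convey it by points of a vector space, using the code of Parvaresh and Vardy [18] and its analysis in [11].

Let $h$ be the least power of two with $h\ge m^2$, and let $\mathbb F$ have $q=h^2$ elements. Fix an irreducible $E\in\mathbb F[Y]$ of degree $m$. In characteristic two, irreducible polynomials and roots of polynomials can be found in deterministic polynomial time [21,4]. Read $g$ as a polynomial of degree less than $m$, and put
$$g_j=g^{h^j}\bmod E,\qquad C_d(g)=\{(g_0(\alpha),\dots,g_{d-1}(\alpha))\mid\alpha\in\mathbb F\}.$$

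> **(∗)** Given a nonempty $X\subseteq\mathbb F^d$ such that $|X|<h^d$ or $d\ge m$, we can compute, in time polynomial in $m$, $d$ and $|X|$, a list containing every $g$ with $C_d(g)\subseteq X$.

If $|X|\ge2^m$, list all strings of length $m$. Otherwise let $e$ be least with $h^e>|X|$. Then $e\le\min(d,m)$ and $h^e\le h|X|$. Linear algebra gives a nonzero polynomial $Q(Z_0,\dots,Z_{e-1})$, of degree less than $h$ in each variable, that vanishes on the first $e$ coordinates of every point of $X$.

If $C_d(g)\subseteq X$, then $Q(g_0(Y),\dots,g_{e-1}(Y))$ vanishes on $\mathbb F$. Its degree is less than $m^2h\le q$, so it is zero. Hence $g$ is a root, in the field $\mathbb F[Y]/(E)$, of
$$Q(Z,Z^h,\dots,Z^{h^{e-1}}).$$
This polynomial has degree less than $h^e$. It is nonzero because distinct monomials of $Q$ give distinct powers of $Z$. Listing its roots proves (∗).

We next turn strings into points. Guruswami, Umans and Vadhan [11] construct polynomial-time extractors for $b$-bit inputs with seeds of $O(\log b)$ bits. On any source of min-entropy at least $\eta$, the output has at least $\eta/2$ bits and is within statistical distance $1/4$ of uniform. Encode $\Sigma^{\le\lambda}$ by bit strings of a common length $O(\lambda+1)$, put
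$$d=\lfloor\eta/(2\log_2q)\rfloor,$$
and truncate the output to an element $\mathrm{Ext}(w,\sigma)\in\mathbb F^d$. There are polynomially many seeds $\sigma$. Define
$$X(T)=\{\mathrm{Ext}(w,\sigma)+\mathrm{Ext}(w',\sigma')\mid w,w'\in T\cap\Sigma^{\le\lambda},\ \sigma,\sigma'\text{ seeds}\}.$$
If $U\subseteq\Sigma^{\le\lambda}$ and $|U|\ge2^\eta$, the image of $U$ under $\mathrm{Ext}$ covers more than half of $\mathbb F^d$. It therefore meets each of its translates, and $X(U)=\mathbb F^d$.

The procedure $\mathrm{Dec}(T)$ tries all $m,\lambda\le\|T\|$ with $m\ge2$, and all $\eta\le\log_2|\Sigma^{\le\lambda}|$. It applies (∗) to $X(T)$ whenever possible, and returns the union of the lists. Its running time is polynomial in $\|T\|$.

Given $g$ and a nonempty $U$, choose $D$ as follows.

*Case 1.* $|U|<m$. Take $D=U$. Then $|U|\le\|T\|$ for all $T\supseteq D$.

*Case 2.* $m\le|U|<\infty$. Let $\lambda$ be the greatest length in $U$, and let $\eta=\lfloor\log_2|U|\rfloor$. Put into $D$ a longest string of $U$, any $m$ strings of $U$, and two strings of $U$ producing each point of $C_d(g)$. For $T\supseteq D$, the procedure tries these values of $m,\lambda,\eta$, and $C_d(g)\subseteq X(T)$. So if $g\notin\mathrm{Dec}(T)$, then $d<m$ and $|X(T)|\ge h^d$. In that event
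$$|U|<2^{\eta+1}\le q^{2d+2}\le q^2|X(T)|^4,$$
which is polynomial in $\|T\|$.

*Case 3.* $U$ is infinite. Apply Case 2 to its first $q^{2m}$ elements. Then $d=m$, so $g\in\mathrm{Dec}(T)$ for all $T\supseteq D$.

**Lemma 3.** *There is a polynomial $p$ with the following property. For every nonempty $U\subseteq\Sigma^*$ and $g\in\{0,1\}^m$ with $m\ge2$, there is a set $D\subseteq U$ with $|D|=O(m^4)$ such that every finite $T\supseteq D$ satisfies*
$$g\in\mathrm{Dec}(T)\quad\text{or}\quad|U|\le p(\|T\|).$$

Thus an adversary can obscure the message only by supplying so much data that the teacher can afford to present all of $U$ in the second round.

### 3.3 Algorithm

Fix a standard encoding of grammars by bit strings.

**Algorithm 1:** Learner for all context-free languages.

```
Data:   An enumeration t_1, t_2, ... of L_*; membership oracle for L_*
Result: Grammars G_1, G_2, ...

T_0 := ∅;  Queue := empty list
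for i = 1, 2, ... do
    T_i := T_{i-1} ∪ {t_i}
    if T_i ≠ T_{i-1} then
        append to Queue each grammar that is encoded in Dec(T_i)
            and supported by T_i, fixing its pairs (u_A, v_A)
        append likewise a grammar generating exactly T_i,
            with no useless nonterminals
        delete from Queue every candidate that fails on T_i
    end
    output the first grammar in Queue
end
```

The grammar for $T_i$ passes on $T_i$, so the output is defined. Test 1 gives (b). At most $|T_i|$ stages have added candidates, so the queue has polynomial size and (c) holds. A correct candidate is never deleted.

We prove exact convergence and its bounded-length version together. Call an integer $\ell$ *adequate* if $L_*$ has a string of length $\ell$ and every nonterminal of $G_*$ occurs in a derivation of a string of $L_*$ of length at most $\ell$. Let $\ell$ be adequate or $\infty$, and put $U=L_*\cap\Sigma^{\le\ell}$.

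Take the set $D$ of Lemma 3 for $U$ and the encoding $g$ of $G_*$. Add one string of $U$ per nonterminal, so that $D$ supports $G_*$. If $\ell$ is finite, also add a string of $L_*$ of length $\ell$. Then $|D|$ is polynomial in $|G_*|$. Suppose $D\subseteq T_i$, so that $\ell\le\|T_i\|$ if $\ell$ is finite.

*Case 1.* $g\in\mathrm{Dec}(T_i)$. Then $G_*$ is in the queue at stage $i$ and stays there. Every later output is $G_*$ or one of the polynomially many candidates ahead of it. For each of these that differs from $L_*$ on a string of length at most $\ell$, put the strings of Lemma 2 into $D'$. Their lengths are at most $\ell+\|T_i\|$.

Once $D'\subseteq T_l$, these candidates have been deleted, so the output agrees with $L_*$ on $\Sigma^{\le\ell}$. If $\ell=\infty$, it is correct and never changes.

*Case 2.* $|U|\le p(\|T_i\|)$. Take $D'=U$, and let $H$ be the output at a stage $l\ge i$ with $U\subseteq T_l$.

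*Case 2.1.* $\ell=\infty$. Then $T_l=L_*$, and by Lemma 2 only correct candidates pass.

*Case 2.2.* $\ell$ is finite. Test 1 gives $U\subseteq L(H)$. If $H$ generated a nonmember of length at most $\ell$, the first such string would be preceded in $L(H)$ only by members of $U$. There are at most $|T_l|$ of these, so test 3 would fail.

Finally, take $\ell=\infty$ and count the changes of conjecture on an arbitrary continuation. There are at most $|T_i|$ up to stage $i$. The number of later changes is bounded by the length of the queue at stage $i$ in Case 1, and by $|L_*|$ in Case 2.

**Theorem 4.** *Algorithm 1 identifies every nonempty context-free language over $\Sigma$ in the limit from positive data and membership queries. It satisfies (b), (c) and (d₂), with polynomials that depend only on $\Sigma$. Moreover:*

1. *It never abandons a correct grammar. On every presentation with $D\subseteq T_i$, its total number of changes of conjecture is polynomial in $\|T_i\|$.*
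2. *For every adequate $\ell$, two rounds force all subsequent outputs to agree with $L_*$ on $\Sigma^{\le\ell}$, using sets with $\|D\|\le(\ell+1)\,|G_*|^{O(1)}$ and $\|D'\|$ polynomial in $\|T_i\|$.*

For exact convergence, (d₂) bounds the number of examples and not their lengths, as does (d†′). This is unavoidable when $|\Sigma|\ge2$, by the argument of [12]. Suppose the lengths had computable bounds. Two languages that agree on all strings short enough to occur as examples or queries could then be taught simultaneously, and so would be equal. Equivalence of context-free grammars would be decidable.

## 4 Finite Languages

We now show that the second round is needed. Let $\Sigma=\{0,1,2,3,\#,\diamond\}$, and let $\mathcal G$ consist of the grammars $G$ over $\Sigma$ such that

- $L(G)$ is finite and nonempty;
- all productions have the form $A\to uBv$ or $A\to u$, with $|u|,|v|\le1$;
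- the language $L(A)$ of each nonterminal is a quotient of $L(G)$.

These grammars lie in the class of Section 2 with $r=s=1$, using no operations at all.

Let $\varphi(y,z)$ be a Boolean circuit with $y\in\{0,1\}^n$. Call $y$ *good* if $\varphi(y,z)=1$ for every $z$. The nonexistence of a good string is $\Pi_2^p$-complete. By adding bits to $y$ that are required to be zero, we may assume that $n$ is large and that $\varphi$ has size at most $n^2$. This preserves the number of good strings.

We construct a language $L_\varphi$ for which every good string gives a small grammar. We then show that any small grammar points to only a few strings $y$, and that a correct grammar points to the good string when that string is unique. A learner satisfying (d†) must therefore discard most of the strings proposed to it, without discarding the good one. This yields $\Sigma_2^p$ certificates, with advice, that no good string exists.³

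³ Repeating the input and accepting all faulty repetitions is a device used in [2]. Our use of list decoding is modelled on Umans's use of dispersers [22]. The last step adapts Ko's tournament argument [16].

### 4.1 Examples

Choose a prime $R$ with $16n^2\le R\le32n^2$. Call the elements of $\mathbb F_R^2$ *cells*. Let $S_y$ be the graph of the polynomial over $\mathbb F_R$ whose coefficients are the bits of $y$. Then $|S_y|=R$, and $|S_y\cap S_{y'}|<n$ for $y\ne y'$.

A set $Z$ of cells is *harmless* if $|Z|\le2Rn$ and no good $y$ has $S_y\subseteq Z$. This is an NP property. Indeed, the polynomials of degree at most $n$ passing through more than $\sqrt{n|Z|}$ points of $Z$ can be listed in polynomial time [10]. Since $R>\sqrt{2Rn^2}$, we can list all $y$ with $S_y\subseteq Z$ and guess a refuting $z$ for each.

We can therefore construct a 3-CNF formula $\Psi(f,w)$, where $f$ has one bit $f_c$ per cell, such that $\exists w\,\Psi(f,w)$ holds exactly when $\{c\mid f_c=0\}$ is harmless. With a separate tuple $w_c$ for each cell, form the 4-CNF formula
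$$\Theta=\bigwedge_c\bigl(\neg f_c\vee\Psi(f,w_c)\bigr).$$
Let $\nu$ be its number of variables. The variables $f_c$ and $w_c$ *belong to* $c$. An assignment is *forbidden* if it satisfies $\Theta$ and has $f\ne0$. Two facts follow.

- **(F1)** If $y$ is good, no forbidden assignment has $f_c=0$ for all $c\in S_y$.
- **(F2)** If $Z$ is harmless, some forbidden assignment is zero on all variables belonging to cells in $Z$.

For (F1), the zero set of $f$ in a forbidden assignment is harmless. For (F2), let $f$ indicate the complement of $Z$, which is nonempty. Let $w_c$ be zero for $c\in Z$, and a witness for $\Psi$ otherwise.

View $v\in\mathbb F_2^{3\nu}$ as $\nu$ triples, and let $\mathrm{maj}(v)$ be the assignment given by their majorities. Put $J=540\nu R$. A string is *well formed* if it lies in $(\#\{0,1\}^{3\nu})^{JR}$. Such a string has length $N=JR(3\nu+1)$ and consists of $R$ *passes* of $J$ blocks each. A pass with blocks $x_1,\dots,x_J$ *encodes* $\mathrm{maj}(x_1+\dots+x_J)$. Write
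$$\omega(x)=(\#x_1\#x_2\cdots\#x_J)^R.$$
Let $K$ contain all well-formed strings except those $\omega(x)$ whose passes encode a forbidden assignment.

Let $K_0$ contain the well-formed strings in which two passes differ or the first pass violates $\Theta$. It has a right-linear grammar of polynomial size: an automaton counts positions and guesses either a position where two passes differ, or a clause, which it evaluates with twelve parity bits.

Let $K_y$ contain the well-formed strings whose $j$th pass encodes $f_c=0$ for the $j$th cell $c$ of $S_y$, for every $j$. By (F1),
$$K=K_0\cup K_y\qquad\text{whenever $y$ is good.}$$

Three one-bit registers suffice to recognize $K_y$. An instruction $\mu_i\in\{0,1,2,3\}$ names the register to which the bit at position $i$ is added, with $0$ meaning none. At the end of each pass, the majority of the registers must be zero, and they are cleared. Only the instructions depend on $y$. Write $\delta_i(\rho,\sigma,\iota)$ for the new register contents at position $i$, given contents $\rho$, letter $\sigma$ and instruction $\iota$. It is undefined if the format or the majority check is violated. Take the productions
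$$\begin{aligned}
U_{i-1,\rho}&\to\sigma\,U_{i,\rho'}\,\iota&&\text{if }\delta_i(\rho,\sigma,\iota)=\rho',&\qquad U_{N,\rho}&\to\diamond,\\
V_{i-1,\rho}&\to\sigma\,V_{i,\rho'}&&\text{if }\delta_i(\rho,\sigma,\mu_i)=\rho',&V_{N,\rho}&\to\varepsilon.
\end{aligned}$$
Then $L(V_{0,000})=K_y$.

Let $A_1,\dots,A_e$ list the $U_{i,\rho}$ and the nonterminals for $K_0$, with $L(A_1)=K_0$. Define
$$L_\varphi=K\cup\bigcup_{j=1}^e1^j0\,L(A_j).$$
This language does not depend on $y$. Its strings have polynomial length, and membership is decidable in polynomial time from $\varphi$.

Complete a grammar $G_y$ by adding
$$S\to A_1\mid V_{0,000}\mid1B_1,\qquad B_j\to0A_j\quad(j\le e),\qquad B_j\to1B_{j+1}\quad(j<e).$$
If $y$ is good, then $L(G_y)=L_\varphi$. Also $L(B_j)=1^j\backslash L_\varphi/\varepsilon$ and $L(A_j)=1^j0\backslash L_\varphi/\varepsilon$. When $A_j=U_{i,\rho}$, we have
$$L(V_{i,\rho})=1^j0\backslash L_\varphi/(\diamond\,\mu_N\cdots\mu_{i+1}).$$
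So for good $y$, the grammar $G_y$ has polynomial size and belongs to $\mathcal G$.

### 4.2 Linear Forms

We need the fact that a few linear equations restrict only a few majorities. The closure below is a variant of that of Efremenko, Garlík and Itsykson [6], and the property of majority we use is the *stifling* of [5].

Let $W$ be a space of linear forms on $\mathbb F_2^{3\nu}$. For a set $I$ of triples, let $W_I$ contain the forms in $W$ involving only those triples. Put $F_W(I)=\dim W_I-|I|$. If $W\subseteq W'$, then $W_I\cap W'_{I'}=W_{I\cap I'}$ and $W_I+W'_{I'}\subseteq W'_{I\cup I'}$. Hence
$$F_W(I)+F_{W'}(I')\le F_W(I\cap I')+F_{W'}(I\cup I').\tag{1}$$
Taking $W=W'$ shows that $F_W$ is supermodular. It therefore has a largest maximizer $\mathrm{cl}(W)$, computable in polynomial time by submodular minimization [9]. Comparison with $I=\varnothing$ gives $|\mathrm{cl}(W)|\le\dim W$. Applying (1) to $\mathrm{cl}(W)$ and $\mathrm{cl}(W')$ shows that their union maximizes $F_{W'}$, so $\mathrm{cl}(W)\subseteq\mathrm{cl}(W')$.

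Write $I_0=\mathrm{cl}(W)$, and take a matrix whose rows are a basis of $W$. The columns outside a set $I$ of triples have rank $\dim W-\dim W_I$. Call this rank $r_0$ when $I=I_0$. For $I\supseteq I_0$ it is at least $r_0-|I\setminus I_0|$, by maximality.

The defect form of Rado's theorem [19] says that $r_0$ independent vectors can be chosen from distinct sets of a family if deleting any $j$ sets leaves rank at least $r_0-j$. So the columns outside $I_0$ have a basis with at most one column in each triple.

Given an assignment that is zero on $I_0$, set every coordinate outside this basis to the desired majority of its triple. Then solve for the basis coordinates so that all forms in $W$ vanish. The majorities are unaffected, since two coordinates of each triple were already set.

Let $Z(W)$ be the set of cells to which the variables in $\mathrm{cl}(W)$ belong. With (F2), we obtain the following.

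**Lemma 5.** *The set $Z(W)$ is computable in polynomial time, is monotone in $W$, and has at most $\dim W$ elements. If it is harmless, then $W$ annihilates some $v$ for which $\mathrm{maj}(v)$ is forbidden.*

### 4.3 A Game

Let $H$ be a grammar in Chomsky normal form with at most $2^{\sqrt n}$ nonterminals, and let $y\in\{0,1\}^n$. We describe a game between a polynomial-time verifier and a prover.

The verifier privately draws $x_1,\dots,x_J\in\mathbb F_2^{3\nu}$ uniformly subject to having sum zero. Thus $\omega(x)\in K$. It computes a derivation tree of $\omega(x)$ in $H$, and rejects if there is none.

The nonterminal nodes whose yields contain $\#$ form a tree with $JR$ leaves and $JR-1$ branching nodes. Split it into $2JR-1$ paths. Each starts at the root or at a child of a branching node, and ends at the first branching node or leaf it reaches. A path with end labels $A,B$ gives a derivation $A\Rightarrow^*\alpha B\beta$ in which $\alpha$ and $\beta$ contain no $\#$. So each of $\alpha,\beta$ lies within one block. Every bit of $\omega(x)$ lies in exactly one such piece.

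A path *touches* an index $a$ if one of its two pieces is a nonempty part of a copy of $x_a$. Two distinct indices touched by the same path are *neighbours*. There are fewer than $4JR$ incidences between paths and indices, so at least $J/2$ indices are touched by at most $8R$ paths. Among these, the verifier greedily finds a set $\mathcal I$ of $J/(18R)=30\nu$ indices, no two of which are neighbours.

It chooses $a\in\mathcal I$ uniformly and sends the prover

- a *label*, consisting of $a$ and, for each path touching $a$, the nonterminals $A,B$ and the positions of $\alpha,\beta$;
- the strings $x_b$ for the neighbours $b$ of $a$.

The prover replies with a basis of a space $W$ of forms and their claimed values at $x_a$. The verifier accepts if these values are right and $S_y\subseteq Z(W)$. Let $\mathrm{val}(H,y)$ be the greatest probability of acceptance.

For large $n$, the number of possible labels is at most
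$$J\bigl(2^{2\sqrt n}(N+1)^4+1\bigr)^{8R}\le2^{Rn}.$$
A label determines $a$ and at most $8R\le J-2$ neighbours. Any $J-1$ of the strings $x_1,\dots,x_J$ are independent and uniform. Consequently:

> **(∗∗)** For each fixed label, without conditioning on its being sent, $x_a$ is uniform and independent of the strings at the neighbours named by that label.

**A correct grammar.** Suppose that $y$ is the only good string and $L(H)=L_\varphi$. For $a\in\mathcal I$, let $X_a$ be the set of strings that can replace all copies of $x_a$ while keeping $A\Rightarrow^*\alpha B\beta$ true for every path touching $a$. This set contains $x_a$ and is determined by the message for $a$. Let the prover send the space $W^a$ of all forms constant on $X_a$, together with their values.

No path touches two members of $\mathcal I$. We may therefore replace every $x_a$, $a\in\mathcal I$, by a member of $X_a$ simultaneously, and the resulting $\omega(x')$ is still generated. It begins with $\#$, so it lies in $K$. Thus $\mathrm{maj}(\sum_bx'_b)$ is not forbidden.

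Build a subspace $V$, starting from $\{0\}$, by going through $\mathcal I$. At index $a$, if $X_a+x_a\not\subseteq V$, extend $V$ by one vector of $X_a+x_a$ outside it. At most $3\nu$ indices cause an extension. Every vector of the final $V$ equals $\sum_bx'_b$ for some simultaneous replacement. By Lemma 5, the annihilator $V^\perp$ therefore has $Z(V^\perp)$ not harmless.

With probability at least $9/10$, the chosen $a$ caused no extension, and then $V^\perp\subseteq W^a$. If $\dim W^a>2Rn$, then $X_a$ has density less than $2^{-2Rn}$ and yet contains $x_a$. By (∗∗) and a union bound over labels, this has probability at most $2^{-Rn}$.

Outside these two exceptions, $Z(V^\perp)\subseteq Z(W^a)$, and both sets have at most $2Rn$ elements. Since $Z(V^\perp)$ is not harmless, it contains $S_y$, and the verifier accepts. Hence $\mathrm{val}(H,y)\ge3/4$.

**An arbitrary grammar.** Suppose that $32n$ strings $y$ have $\mathrm{val}(H,y)\ge1/2$, and fix an optimal deterministic prover for each. The verifier's message does not depend on $y$, so we can run all the games on the same random choices. The expected number of acceptances is at least $16n$. Thus at least $8n$ provers succeed with probability at least $1/3$.

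Now fix a label, the strings at its neighbours, and a set of $8n$ provers. Their replies are then fixed. If each reply satisfies its condition $S_y\subseteq Z(W)$, Lemma 5 shows that the sum of their spaces has dimension at least
$$\Bigl|\bigcup_yS_y\Bigr|\ge8nR-\binom{8n}{2}n\ge6nR.$$
By (∗∗), their claims are all right with probability at most $2^{-6nR}$. Summing over labels and sets of provers gives at most $2^{Rn+32n-6nR}<1/3$, a contradiction.

A constant-round protocol with private coins can be converted into a two-message protocol with public coins and exponentially small error [8,3]. This also holds for promise problems. Apply it to the promise that the value is at least $3/4$ or less than $1/2$, and fix the public coins as advice.

**Lemma 6.** *There is a predicate $\mathrm{Live}(\varphi,H,y)$ in $\mathrm{NP}/\mathrm{poly}$ such that, for $\varphi$ and $H$ within the above size bounds:*

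1. *It holds for fewer than $32n$ strings $y$.*
2. *It holds if $y$ is the only good string and $L(H)=L_\varphi$.*

### 4.4 Certificates

Suppose that a learner satisfies (c) and (d†) on $\mathcal G$. Let the polynomial $b(n)$ bound the cardinalities of characteristic samples for the grammars $G_y$ with $y$ good. We may take these samples to be nonempty.

A *proposal* is a pair $(y,D)$ with $y\in\{0,1\}^n$, $D\subseteq L_\varphi$ and $1\le|D|\le b(n)$. Proposals have polynomial length and can be recognized in polynomial time.

Put $M=64n$. Given $M$ proposals, present the union of their samples to the learner in length-lexicographic order. Answer its queries according to $L_\varphi$, and enforce its polynomial time bound, using a fixed default grammar if the bound is exceeded. Let $H$ be its last output, converted to Chomsky normal form. This takes polynomial time, so $H$ meets the size bound of Lemma 6 for large $n$.

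Say that a tuple of $M-1$ proposals *beats* $(y,D)$ if $\mathrm{Live}(\varphi,H,y)$ is false for the grammar $H$ obtained from all $M$ proposals. A *certificate* consists of a list of pairs $(y,z)$ with $\varphi(y,z)=0$ and a list of tuples. Every proposal must either have its first component in the first list or be beaten by a tuple in the second. Being a certificate is a $\mathrm{coNP}/\mathrm{poly}$ property.

*Case 1.* Exactly one $y$ is good. Let $D$ be a characteristic sample for $G_y$. Any $M$ proposals that include $(y,D)$ produce a correct $H$. By Lemma 6, no tuple beats $(y,D)$. Since $y$ cannot occur in the first list, there is no certificate.

*Case 2.* No $y$ is good. We build a certificate step by step. Let $P$ be the set of proposals not yet covered. If some $y$ is the first component of at least a $1/M^2$ fraction of $P$, add it to the first list with a refuting $z$.

Otherwise draw $M$ members of $P$ independently and uniformly. With probability at least $1/2$, their first components are distinct. In that event, Lemma 6 shows that at least half of them are beaten by the other $M-1$, because $H$ depends only on the union of the samples. By symmetry, the first $M-1$ beat the last with probability at least $1/4$. Some tuple therefore beats a quarter of $P$, and we add it to the second list.

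Each step removes at least a $1/M^2$ fraction of $P$. Initially $\log|P|$ is polynomial, so there is a certificate of polynomial size.

We now have a $\Sigma_2^p/\mathrm{poly}$ procedure that accepts circuits with no good string and rejects circuits with exactly one. By Valiant and Vazirani [23], a random system of affine equations isolates one element of any nonempty subset of $\{0,1\}^n$ with probability $\Omega(1/n)$. Repetition and a union bound give a polynomial list of systems such that, for every circuit of a given size that has a good string, some system leaves exactly one. Take this list as further advice, and accept a circuit if the procedure accepts its conjunction with each system, padded as above.

This proves $\Pi_2^p\subseteq\Sigma_2^p/\mathrm{poly}$, which collapses the polynomial hierarchy by Yap's theorem [24].

Finally, suppose that a set-driven learner satisfies (d₂) on $\mathcal G$, or its analogue with any fixed number of rounds, such as (d†′). Strings generated by $G\in\mathcal G$ have length $O(|G|)$. Presenting only the teacher's examples therefore yields a set $T$ of polynomial size after the last round. Every $T'$ with $T\subseteq T'\subseteq L(G)$ arises on some continuation, so the output on $T'$ is correct. By (a), it is correct in whatever order $T'$ is presented. Thus the learner satisfies (d†).

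**Theorem 7.** *Unless the polynomial hierarchy collapses, no learner satisfies (c) and (d†) on $\mathcal G$. Under the same assumption, no learner satisfies (a) and (c) on $\mathcal G$ together with (d₂) or its analogue for any fixed number of rounds. In particular, the number of rounds in Proposition 1 and Theorem 4 is then optimal.*
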